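# Manipulative Elicitation Despite Pair Limits – An Attack on Every Neutral Rule in Random Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey [Dey18] showed that whoever decides which comparisons to elicit can steer a minimax regret election. As a defence, he required each pair of alternatives to be compared by a prescribed number of voters, and proved that such limits make the attack NP-hard for common rules. We show that the defence fails on random elections unless the limits demand almost complete elicitation, and that no other deterministic neutral rule repairs it.

Let $n$ voters rank $m$ alternatives independently and uniformly at random. For every deterministic neutral rule, with probability at least $1-1/m$, each alternative can be made a winner while every pair is still compared by all but $10\sqrt{n\ln m}$ voters. This is optimal up to the constant when $m$ is large and $n\ge\ln m$.

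Our main result is algorithmic. Fix $\delta>0$. If the limits are at most $(1-\delta)n$ and $n$ exceeds a suitable constant times $\log m$, then one polynomial time algorithm, using the rule only as a black box, finds the attack with high probability. The number of alternatives may thus be exponential in the number of voters. The target is a co-winner if the rule leaves ties, and the sole winner if ties are broken neutrally.

With smaller limits, both attacks extend to independent random utilities with overlapping distributions. For anonymous neutral rules and large $m$, an attack exists even if every voter must also rank a $1-\delta$ fraction of the alternatives.

## 1 Introduction

When there are many alternatives, voters report only part of their preferences, and the winner has to be chosen from partial orders. Konczak and Lang [KL05] approached this through possible and necessary winners. Lu and Boutilier [LB11] instead select an alternative whose worst score deficit over all completions, called its maximum regret, is smallest.

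Dey [Dey18] observed that this gives power to the elicitor. By revealing a suitable part of the true preferences, she can make her favourite win without falsifying anything. He called the attack *manipulative elicitation*. His remedy fixes, for each pair of alternatives, a minimum number of voters who must compare it. He proved that the attack then becomes NP-hard for the minimax regret versions of the common rules, and suggested drawing the limits at random. He left open how useful the remedy is, noting that worst case hardness can be a weak barrier.

Typical elections are better understood for other attacks. Procaccia and Rosenschein [PR07] studied the average case complexity of strategic voting. Quantitative Gibbard–Satterthwaite theorems [FKKN11, IKM12] show that, with at least three alternatives, a neutral rule far from dictatorships admits a profitable lie with inverse polynomial probability. For a fixed number of alternatives, Xia [Xia12] and Mossel, Procaccia and Rácz [MPR13] identified $\sqrt n$ as the critical number of altered votes for broad classes of rules. Selective use of truthful data has also been studied for particular aggregation methods, including Bradley–Terry leaderboards [HSWB25] and majorities and learned scorers under participation quotas [LGC26].

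The closest technical precedent is a lemma of Bar-Joseph and Ben-Or [BB98] on collective coin flipping. In a one-round game with $n$ independent inputs and $m$ outcomes, hiding $O(m\sqrt{n\log n})$ inputs forces some fixed outcome with high probability. We borrow their idea of choosing, for each outcome, an input on which it cannot be forced, and hiding the places where these inputs differ. Their bound is vacuous once $m\ge\sqrt n$, and their argument gives no efficient attack. Etesami, Mahloujifar and Mahmoody [EMM20] made concentration of measure algorithmic, but their adversary replaces inputs, which an elicitor cannot do.

### 1.1 Motivation

Dey's work leaves two hopes. The vulnerability might be specific to minimax regret, so that a better rule would avoid it. Failing that, some rule combined with pair limits might make the attack hard to compute on typical elections.

These questions matter most when $m$ is much larger than $n$, and there attacks that discard whole votes are of little use. Under plurality, for example, discarding some but not all of the votes can elect at most $n$ different alternatives. A general attack has to work inside the votes, and must do so without hiding any one pair too often. It must also cope with rules that inspect the missing comparisons and punish whoever appears to benefit from them.

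### 1.2 Our Contribution

The following results concern deterministic neutral rules and, except in the last item, uniformly random preferences.

- **An attack exists.** With high probability, every alternative can be made a winner by withholding each comparison from $O(\sqrt{n\log m})$ voters [Theorem 1].
- **It can be found in polynomial time.** If the limits are at most $(1-\delta)n$ for fixed $\delta$ and $n\ge K\ln m$ for a suitable constant $K$, a single black-box algorithm succeeds against every rule. Its failure probability is any prescribed inverse polynomial in $m$ [Theorem 2].
- **The threshold is tight.** For large $m$ and $n\ge\ln m$, minimax regret Borda resists a small constant times $\sqrt{n\ln m}$ omissions per pair [Theorem 3]. So no neutral rule tolerates more than a constant factor more omissions than this one.
- **Limits per voter do not remove the attack.** For anonymous rules, large $m$ and $n\ge K\ln m$, an attack exists in which every pair is compared by $(1-\delta)n$ voters and every voter ranks $(1-\delta)m$ alternatives [Theorem 4].
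- **The election need not be close.** With limits reduced according to the overlap of the utility distributions, Theorems 1 and 2 extend to independent random utility models such as Plackett–Luce [Corollary 1].

The attacks use only an upper bound on the limits. It makes no difference whether the limits are uniform, random or secret.

There are two main ideas. The first is to pass from one alternative to the next by exchanging just those two in a few votes. Each alternative takes part in only two such steps, and this makes the dependence on $m$ logarithmic. The second is to apply an existence argument to the set of inputs on which our own algorithm fails. If that set were large, a loop that deletes an item from a finite list in each round could never stop.

## 2 Preliminaries and Problem Formulation

Let $A$ be a set of $m\ge2$ alternatives and $[n]$ the set of voters. We write a *profile* as an $[n]\times A$ matrix $x$, where voter $i$ prefers $a$ to $b$ if $x_{ia}>x_{ib}$. Unless stated otherwise, each row is a bijection $A\to[m]$. The uniform distribution on profiles, known as *impartial culture*, is denoted by $\mu$.

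A *partial profile* consists of one partial order per voter. A *rule* $F$ maps each partial profile to a nonempty set of winners. It is *neutral* if $F(\sigma P)=\sigma F(P)$ for every renaming $\sigma$ of the alternatives, and *anonymous* if permuting the voters has no effect.

**Definition 1 (manipulative elicitation with pair limits).** Given a profile $x$, a target $c$ and limits $f(\{a,b\})$, find a partial profile $P$ such that $x$ is a completion of $P$, each pair $\{a,b\}$ is compared by at least $f(\{a,b\})$ voters, and $c\in F(P)$.

Dey's formulation asks for $F(P)=\{c\}$, which is the same requirement once ties are broken. Ties can be broken neutrally whenever each pair is compared at least once. For each alternative, list the number of alternatives below it in each vote, and choose the tied alternative with the lexicographically largest list. Two alternatives compared by some voter have different lists.

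Without tie-breaking, a sole winner cannot be demanded in general: the rule that returns all possible winners always includes the true ones.

### 2.1 Maskings and Swaps

A *masking* of $x$ replaces some entries by $*$. In the resulting partial profile, each voter ranks her unmasked alternatives, and the masked ones are incomparable with everything. A *$w$-masking* has at most $w$ stars in each column. Every pair is then compared by at least $n-2w$ voters.

In Theorems 1 and 2 we allow $F$ to be any neutral function of the masked matrix. It may therefore read the true ranks of the surviving entries.

A *tuple* is a sequence of distinct alternatives. For disjoint tuples $g,h$ of equal length, $(g\;h)$ is the permutation exchanging them entry by entry. For a permutation $\tau$ of $A$ and $S\subseteq[n]$, the profile $\tau_Sx$ is obtained by applying $\tau$ only in the votes of $S$. This operation preserves $\mu$.

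A family $(U_c)_{c\in A}$ of sets of profiles is *symmetric* if $\sigma U_c=U_{\sigma(c)}$ for all $\sigma$ and $c$. We use the same term for families indexed by tuples of a given length. All members of a symmetric family have the same measure.

### 2.2 Concentration

McDiarmid's inequality [McD89] says that a 1-Lipschitz function of a uniform point of $\{0,1\}^B$ deviates from its mean by at least $s$ in a given direction with probability at most $e^{-2s^2/B}$. It follows that two subsets of the cube at Hamming distance at least $d$ have densities $p,p'$ satisfying

$$pp'\le e^{-d^2/B}. \tag{1}$$

Indeed, let $M$ be the mean distance to the first set. Then $p\le e^{-2M^2/B}$ and $p'\le e^{-2\max(d-M,0)^2/B}$.

**Lemma 1.** *Let $\phi_1,\dots,\phi_B$ be commuting, measure preserving involutions of a probability space. Put $\phi_S=\prod_{i\in S}\phi_i$ and $\phi=\phi_{[B]}$. For every event $W$ and every $d\ge0$, the set*
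$$Z=\{x\in W:\ \phi_Sx\notin\phi W\text{ whenever }|S|\le d\}$$
*has measure at most $e^{-d^2/(2B)}$.*

*Proof.* Fix $x$. Let $E=\{S:\phi_Sx\in Z\}$ and $E'=\{[B]\setminus S:S\in E\}$. If $S\in E$ and $S'\in E'$, then $\phi_{S\triangle S'}$ maps $\phi_Sx\in Z$ to $\phi_{S'}x\in\phi W$. Hence $|S\triangle S'|>d$.

The sets $E$ and $E'$ have equal density, which by (1) is at most $e^{-d^2/(2B)}$. The average of this density over $x$ is the measure of $Z$. ∎

To *split the voters into $B$ blocks*, where $B\le n$, is to partition them into $B$ sets whose sizes differ by at most one. Each block has at most $2n/B$ voters.

## 3 Manipulative Elicitation for Every Neutral Rule

**Theorem 1.** *Let $F$ be neutral and $k>0$. With probability at least $1-m^2e^{-k^2/(32n)}$ over $x\sim\mu$, for every $c\in A$ there is a $(k/2)$-masking $P$ of $x$ with $c\in F(P)$. Such a masking satisfies all limits that are at most $n-k$.*

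The proof rests on the following lemma, which holds for every distribution preserved by the maps $\tau_S$.

**Lemma 2.** *Let $(U_c)$ be symmetric, let $a_1,\dots,a_\ell$ be distinct alternatives, and split the voters into $B$ blocks. For all $y_1\in U_{a_1}$ outside a set of measure at most $(\ell-1)e^{-d^2/(2B)}$, there are profiles $y_j\in U_{a_j}$ with*
$$y_{j+1}=(a_j\;a_{j+1})_{S_j}\,y_j\qquad(1\le j<\ell),$$
*where each $S_j$ is a union of at most $d$ blocks.*

*Proof.* Let $\tau^j=(a_j\;a_{j+1})$ and $W_\ell=U_{a_\ell}$. Working backwards, define
$$W_j=\{x\in\tau^jW_{j+1}:\ \tau^j_Sx\in W_{j+1}\text{ for some union $S$ of at most $d$ blocks}\}.$$
By induction, $W_j\subseteq\tau^jU_{a_{j+1}}=U_{a_j}$.

Apply Lemma 1 to $W=\tau^jW_{j+1}$, with one involution for each block. It gives $\mu(W_j)\ge\mu(W_{j+1})-e^{-d^2/(2B)}$. Since $\mu(U_{a_1})=\mu(U_{a_\ell})$, the set $U_{a_1}\setminus W_1$ satisfies the stated bound. Every member of $W_1$ starts a sequence of the required kind. ∎

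*Proof of Theorem 1.* Let $U_c$ be the set of profiles with no $(k/2)$-masking in which $c$ is a winner. This family is symmetric because $F$ is neutral. Suppose that $\mu(U_c)>(m-1)e^{-k^2/(32n)}$.

Apply Lemma 2 to all $m$ alternatives, with $B=n$ and $d=k/4$. We obtain $y_j\in U_{a_j}$ for $j\in[m]$. Mask every entry on which these profiles do not all agree, and call the result $P$. Column $a_j$ changes only in the rows $S_{j-1}\cup S_j$. So $P$ is a $(k/2)$-masking of every $y_j$.

Some $a_j$ belongs to $F(P)$, which contradicts $y_j\in U_{a_j}$. A union bound over $c$ finishes the proof. ∎

## 4 Polynomial Time Algorithm for Manipulative Elicitation

The proof of Theorem 1 gives no way to search the exponentially many maskings. We now prove our main result.

**Theorem 2.** *For all constants $\delta\in(0,1)$ and $C\ge1$ there are a constant $K$ and a deterministic algorithm with the following properties. The algorithm receives a profile $x$ and an oracle for a neutral rule $F$, and runs in time polynomial in $n$ and $m$. If $n\ge K\ln m$, then with probability at least $1-m^{-C}$ over $x\sim\mu$ it finds, for every $c\in A$, a $(\delta n/2)$-masking $P$ of $x$ with $c\in F(P)$. These maskings satisfy all limits that are at most $(1-\delta)n$.*

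It suffices to bound the failure probability for each target by $m^{-C}$, since we can then replace $C$ by $C+1$.

We may also assume that $m$ is larger than a constant depending on $\delta$ and $C$. For bounded $m$, split the voters into a large constant number $B$ of blocks. Try all maskings in which each column is masked on a union of at most $\delta B/4$ blocks. There are constantly many. The proof of Theorem 1, with these maskings and $d=\delta B/8$, bounds the failure probability by $me^{-\delta^2B/128}$.

### 4.1 The Algorithm

Fix the constants
$$\beta_0=\frac\delta{16},\quad \gamma=\frac{\beta_0^2}{10},\quad T=\Big\lceil\frac{C+1}\gamma\Big\rceil,\quad \Lambda=T+16\cdot4^T,\quad \beta=\frac\delta{16\Lambda}.$$
Let $B_0=\lfloor\frac13\log_2m\rfloor$, and let $B$ be the least multiple of $B_0$ for which
$$\eta:=e^{-\beta^2B/2}\le m^{-C-2}.$$
Then $B=O(\log m)$, and we choose $K$ so that $n\ge B$. For large $m$ we have $B_0\ge0.4\ln m$, and hence
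$$e^{-\beta_0^2B_0/2}\le m^{-2\gamma}. \tag{2}$$

Split the voters into $B$ *fine blocks*. Group these into $B_0$ *coarse blocks*, each made of $B/B_0$ fine blocks.

A *move* is a map $(g\;h)_S$, where $g,h$ are disjoint tuples of the same length, at most $2^T$, and $S$ is any union of fine blocks. Let $N(x)$ be the set of profiles reachable from $x$ in at most $T+2$ moves. Since $2^B$ is polynomial in $m$, the set $N(x)$ can be listed in polynomial time. Moreover,
$$y\in N(x)\iff x\in N(y),\qquad N(\sigma x)=\sigma N(x).$$

Given lists $L_c\subseteq N(x)$, a *selection at $x$* is a choice of $y_c\in L_c$ for every $c\in A$, such that each column has at most $\delta n/2$ entries on which some $y_c$ differs from $x$. We prove the next lemma in Section 4.2.

**Lemma 3.** *There is a deterministic polynomial time procedure $\mathrm{Select}(x,L)$ that either fails or returns a selection at $x$, and has two properties.*

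1. *Renaming the alternatives in its input renames its output in the same way.*
2. *For every symmetric family $(U_c)$ with $\mu(U_c)>m^{-C}$, there is a profile $x$ such that $\mathrm{Select}(x,L)$ succeeds whenever $L_c\supseteq U_c\cap N(x)$ for all $c$.*

The algorithm uses the following subroutine.

> **Eliminate$(x)$.** Set $L_c=N(x)$ for every $c$. While $\mathrm{Select}(x,L)$ returns a selection $(y_c)$, do the following.
>
> 1. Obtain $P$ from $x$ by masking every entry on which some $y_c$ differs from $x$.
> 2. For each $c\in F(P)$, record $(y_c,c,P)$ and delete $y_c$ from $L_c$.
>
> **Attack$(y,c)$.** Run Eliminate$(x)$ for every $x\in N(y)$. If some run records a triple $(y,c,P)$, output $P$.

*Proof of Theorem 2.* In each round, $P$ is a $(\delta n/2)$-masking of every $y_c$. So every output of Attack is correct.

Each round deletes at least one list entry, because $F(P)\ne\emptyset$. Hence Eliminate$(x)$ stops after at most $m|N(x)|$ rounds, and Attack runs in polynomial time.

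Let $U_c$ be the set of profiles $y$ on which Attack$(y,c)$ fails. By neutrality and property 1, the run of Eliminate$(\sigma x)$ is the run of Eliminate$(x)$ renamed by $\sigma$. Therefore $(U_c)$ is symmetric.

No run of Eliminate, at any $x$, deletes a member of $U_c$ from $L_c$. Indeed, if it deletes $y$ from $L_c$, then $y\in N(x)$ and so $x\in N(y)$. Attack$(y,c)$ therefore performs this very run, and succeeds.

Suppose that $\mu(U_c)>m^{-C}$, and take the profile $x$ given by property 2. Throughout Eliminate$(x)$ we have $L_c\supseteq U_c\cap N(x)$ for all $c$. So Select never fails and the loop never stops, a contradiction. ∎

### 4.2 Finding a Selection

We now prove Lemma 3. The sequence in Lemma 2 has $m-1$ steps, whereas we can afford only a constant number of moves. We will instead create linearly many disjoint tuples, called hubs, each of which can supply $y_c$ for any $c$. Each hub then has to serve only a constant number of alternatives.

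A *fine pattern* is a union of at most $\beta B$ fine blocks. It contains at most $\delta n/(8\Lambda)$ voters. A *coarse pattern* is a union of at most $\beta_0B_0$ coarse blocks. It contains at most $\delta n/8$ voters. The advantage of coarse patterns is that there are at most
$$\Pi:=2^{B_0}\le m^{1/3}$$
of them, so that many moves can share one.

Given a family $L=(L_c)$ of sets of profiles, define a set $H_g$ for each tuple $g$ of length $2^t$, where $0\le t\le T$.

- For a single alternative $a$, put $x\in H_a$ if $x\in L_a$ and, for every $c\ne a$, some fine pattern $S$ has $(a\;c)_Sx\in L_c$.
- For the concatenation $gh$ of disjoint tuples of equal length, put $x\in H_{gh}$ if some fine pattern $S$ has $(g\;h)_Sx\in H_g$.

Next let $W=(W_g)$ be a family indexed by the tuples of length $j$. Define $R(W)_g$ as the set of $x\in W_g$ for which at least $m^j/2$ tuples $h$ disjoint from $g$ have a coarse pattern $S$ with $(g\;h)_Sx\in W_h$.

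Call $x$ *good for $L$* if $x\in R(R(H))_g$ for some tuple $g$ of length $2^t$ with $t<T$. This condition has three useful features.

- It is preserved when the sets $L_c$ grow.
- It involves only profiles at most $t+3\le T+2$ moves from $x$, so it depends only on the sets $L_c\cap N(x)$.
- It can be checked, and witnesses found, by exhaustive search in polynomial time. Its definition has constant depth, with polynomially many choices at each level.

**Claim 1.** *If $x$ is good for $L$, then a selection at $x$ can be found in polynomial time.*

*Proof.* Let $x\in R(R(H))_{g_0}$, where $g_0$ has length $j=2^t$. A tuple of length $j$ meets at most $j^2m^{j-1}$ such tuples. So from any $\theta m^j$ tuples we can greedily choose at least $\theta m/j^2$ pairwise disjoint ones.

*Choosing helpers.* One coarse pattern $S_0$ works for at least $m^j/(2\Pi)$ of the tuples in the definition of $R(R(H))_{g_0}$. For large $m$ we have $m/(2\Pi j^2)\ge\Pi$. We can therefore choose pairwise disjoint tuples $h_1,\dots,h_\Pi$, the *helpers*, with
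$$x_i:=(g_0\;h_i)_{S_0}x\in R(H)_{h_i}.$$

*Choosing hubs.* Let $q=\lfloor m/(8\Pi j^2)\rfloor$. For $i=1,\dots,\Pi$ in turn, we choose a coarse pattern $S_i$ and $q$ tuples $g$ disjoint from $h_i$, the *hubs*, with
$$x_g:=(h_i\;g)_{S_i}x_i\in H_g.$$
We keep all hubs pairwise disjoint.

This is always possible. Earlier hubs cover at most $\Pi qj\le m/(8j)$ alternatives, so they meet at most $m^j/8$ tuples. Of the at least $m^j/2$ tuples available from $x_i$, at least $m^j/4$ remain. One pattern works for at least $m^j/(4\Pi)$ of them, and these include $q$ pairwise disjoint ones. In total we obtain $\Pi q\ge m/(16j^2)$ hubs.

*Serving the alternatives.* Assign every alternative to a hub, with at most $16j^2$ assigned to each. Consider a hub $g$ with first entry $a$. Unfolding the definition of $H_g$ gives $t$ moves, within $g$ and on fine patterns, that take $x_g$ to a profile $z_g\in H_a$.

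For each $c\ne a$ assigned to $g$, choose a fine pattern $S$ with $y_c:=(a\;c)_Sz_g\in L_c$. If $a$ itself is assigned to $g$, take $y_a=z_g$.

*Counting changed entries.* Fix a column $b$. The moves that touch it use at most three coarse patterns: $S_0$, the pattern $S_i$ of the helper containing $b$, and the pattern used to reach the hub containing $b$. They also use the following fine patterns:

- at most $t$ inside the hub containing $b$;
- at most $16j^2$ if $b$ is the first entry of a hub;
- at most one when $b$ itself is served.

These number at most $\Lambda$. Altogether, at most $3\delta n/8+\delta n/8=\delta n/2$ entries of column $b$ are touched. ∎

For the next two claims, let $L=U$ be a symmetric family with $\mu(U_c)>m^{-C}$. The families $H$, $R(H)$ and $R(R(H))$ are then symmetric too. Write $p_t=\mu(H_g)$ for tuples $g$ of length $2^t$.

Lemma 1 gives $p_0\ge m^{-C}-m\eta\ge m^{-C}/2$. The sequence $p_t$ is nondecreasing, since the empty pattern is allowed. There is some $t<T$ with
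$$p_{t+1}\le m^\gamma p_t, \tag{3}$$
because otherwise $p_T>m^{\gamma T}p_0\ge m/2\ge1$. Fix this $t$ and put $j=2^t$. We show that at this level coarse patterns usually suffice.

**Claim 2.** *Let $g,h$ be disjoint tuples of length $j$, let $\tau=(g\;h)$, and let $W\subseteq H_g$. The set*
$$Z=\{x\in W:\ \tau_Sx\notin\tau W\text{ for every coarse pattern }S\}$$
*has measure at most $p_t/10$.*

*Proof.* Partition the profiles into orbits under the maps $\tau_S$, where $S$ ranges over all unions of fine blocks. Each orbit is a copy of $\{0,1\}^B$. Apply Lemma 1 inside an orbit, with one involution for each coarse block. By (2), the density of $Z$ in the orbit is at most $m^{-2\gamma}$.

In an orbit where $H_g$ has density at most $\eta$, so does $Z$.

Now take an orbit where $H_g$ has density greater than $\eta$. Its points outside $H_{gh}$ are at distance more than $\beta B$ from $H_g$. By (1), they have density at most $e^{-\beta^2B}/\eta=\eta\le1/2$. Thus $H_{gh}$ has density at least $1/2$, and the density of $Z$ is at most $2m^{-2\gamma}$ times that of $H_{gh}$.

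Averaging over the orbits and using (3), we get
$$\mu(Z)\le\eta+2m^{-2\gamma}p_{t+1}\le(2m^{-2}+2m^{-\gamma})\,p_t.$$
This is at most $p_t/10$ for large $m$. ∎

**Claim 3.** *Some profile is good for $U$.*

*Proof.* Let $(W_g)$ be a symmetric family, indexed by tuples of length $j$, with $W_g\subseteq H_g$. Then $(g\;h)W_g=W_h$.

For large $m$, between $3m^j/4$ and $m^j$ tuples $h$ are disjoint from $g$. So a profile in $W_g\setminus R(W)_g$ lies in the set $Z$ of Claim 2, taken with $W=W_g$, for at least $m^j/4$ choices of $h$. Markov's inequality gives
$$\mu(R(W)_g)\ge\mu(W_g)-0.4\,p_t.$$
Apply this first to $H$ and then to $R(H)$. We obtain $\mu(R(R(H))_g)\ge0.2\,p_t>0$. ∎

*Proof of Lemma 3.* Select first renames the alternatives according to the first vote of $x$. It tests whether $x$ is good for $L$, and fails if not. Otherwise it applies Claim 1 and restores the names. The renaming ensures property 1.

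For property 2, take the profile $x$ from Claim 3. It is good for $U$, hence for $(U_c\cap N(x))_c$, and hence for every larger family. ∎

## 5 Tightness and Extensions

### 5.1 Minimax Regret Borda Rule

The maximum regret of an alternative in a partial profile is the largest amount by which it trails the top Borda score in any completion. Minimax regret Borda elects the alternatives for which this is smallest. This rule is neutral and anonymous, and it shows that the order $\sqrt{n\log m}$ in Theorem 1 cannot be lowered.

**Theorem 3.** *Let $m\ge149$, $n\ge\ln m$ and $k\le\sqrt{n\ln m}/128$. Suppose that every pair must be compared by at least $n-k$ voters. Under impartial culture, a given alternative can be made a minimax regret Borda winner with probability at most $m^{-1/2048}+e^{-\sqrt m}$.*

*Proof.* Normalize the scores by putting $\xi_{ia}=\frac{x_{ia}-1}{m-1}-\frac12$ and $s(a)=\sum_i\xi_{ia}$. Let $\Delta=\sqrt{n\ln m}$.

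In any completion of a partial profile that meets the limits, each score is within $k$ of its true value. So a true Borda winner has maximum regret at most $2k$. Every minimax regret winner $c$ therefore satisfies
$$s(c)\ge\max_as(a)-\Delta/64. \tag{4}$$

Each $\xi_{ia}$ is symmetric about zero, with variance $v\ge1/12$ and fourth moment at most $v/4\le3v^2$. Split the voters into $r=\lfloor(\ln m)/5\rfloor\ge(\ln m)/10$ blocks. Each block has at least $n/(2r)$ voters, and the sum $Y$ of the $\xi_{ia}$ over a block satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$.

By the Paley–Zygmund inequality, $Y^2\ge\mathbb EY^2/4$ with probability at least $3/16$. By symmetry, $Y\ge\sqrt{n/(96r)}$ with probability at least $3/32$. The blocks are independent and $\sqrt{nr/96}\ge\Delta/32$, so
$$\Pr[s(a)\ge\Delta/32]\ge(3/32)^r\ge m^{-1/2}.$$

The coordinates of a uniform permutation are negatively associated, and this property is preserved by independent unions and by increasing functions of disjoint sets of variables [JP83]. Hence the scores are negatively associated, which gives
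$$\Pr[\max_as(a)<\Delta/32]\le\prod_a\Pr[s(a)<\Delta/32]\le e^{-\sqrt m}.$$
Outside this event, (4) requires $s(c)\ge\Delta/64$. By Hoeffding's inequality, this has probability at most $m^{-1/2048}$. ∎

### 5.2 Limits for Voters

A natural further defence is to require a nearly complete ranking from every voter. It rules out discarding even one whole vote. For anonymous rules an attack nevertheless exists, although we do not give an efficient algorithm for it.

**Theorem 4.** *For all $\delta\in(0,1)$ and $C\ge1$ there is a constant $K$ with the following property. Let $m\ge K$ and $n\ge K\ln m$, and let $F$ be a neutral and anonymous rule on partial profiles. With probability at least $1-m^{-C}$ under impartial culture, every alternative is a winner of some masking with at most $\delta n/2$ stars per column and at most $\delta m$ stars per row.*

*Proof.* In this proof we generate impartial culture by matrices with independent uniform entries in $[0,1]$. Let $U_c$ be the set of matrices for which no such masking elects $c$. The family is symmetric, and each $U_c$ is invariant under row permutations. Suppose that its measure exceeds $\varepsilon=m^{-C-1}$.

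Put $r=\lceil4/\delta\rceil$ and $\beta=\delta/(40r^3)$. Split the voters into $B=O(\log m)$ blocks so that $e^{-\beta^2B/2}\le\varepsilon/(2m)$. Fix $a_0\in A$, and partition the other alternatives into sets $A_1,\dots,A_r$ of size at most $m/r+1$.

For each $s$, apply Lemma 2 with $d=\beta B$ to the sequence formed by $a_0$ and then $A_s$. We obtain a set $V$ of measure at least $\varepsilon/2$ on which all $r$ sequences exist. For $x\in V$, choose the sequences by a fixed ordering of the finitely many possibilities, and let $M_s(x)$ be the set of entries touched by the $s$th one. It has two properties.

- It lies in the columns $A_s\cup\{a_0\}$ and has at most $4\beta n$ entries in each.
- For each $c\in A_s\cup\{a_0\}$, some member of $U_c$ agrees with $x$ outside $M_s(x)$.

Call a row *heavy for $x$* if some $M_s(x)$ has more than $m/r^2$ entries in it. Since $\sum_s|M_s(x)|\le8\beta nm$, there are at most $8\beta r^2n$ heavy rows. They form a union of blocks. So there is a subset $V'\subseteq V$, of measure at least $\varepsilon2^{-B-1}=m^{-O(1)}$, on which the heavy rows are a fixed set $I$.

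We now move the heavy rows to a different place for each $s$. Since $(r+1)|I|\le16\beta r^3n\le n$, we can choose sets $I_1,\dots,I_r$ of $|I|$ rows each, disjoint from one another and from $I$. Let $\pi_s$ be an involution exchanging $I$ with $I_s$ and fixing all other rows.

Applying $\pi_s$ within a single column preserves the measure. Use Lemma 1 with these $m$ involutions, with $W=V'$ and $d=m/r^2$. The $r$ exceptional sets have total measure at most $re^{-m/(2r^4)}$, which for large $m$ is less than the measure of $V'$. Hence there are $x,z_1,\dots,z_r\in V'$ such that $\pi_sz_s$ differs from $x$ only in the rows $I\cup I_s$, and only in at most $m/r^2$ columns.

Obtain $P$ from $x$ by masking all these differences, together with all the sets $\pi_sM_s(z_s)$. For every $c$, the matrix $P$ is a masking of some member of $U_c$.

Each column of $P$ has at most $16\beta r^3n+4\beta rn\le\delta n/2$ stars. In row $i$, the differences contribute at most $m/r$ stars. The sets $\pi_sM_s(z_s)$ with $i\notin I_s$ together contribute at most $m/r$. At most one $s$ has $i\in I_s$, and it contributes at most $m/r+2$. The total is at most $3m/r+2\le\delta m$.

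Thus $P$ obeys both bounds, and any $c\in F(P)$ contradicts the definition of $U_c$. A union bound over $c$ completes the proof. ∎

### 5.3 Random Utility Models

Under impartial culture all alternatives are nearly tied. To cover unequal alternatives and voters with different tastes, suppose that voters rank by independent utilities $u_{ia}$ with densities $p_{ia}$. Define the *overlap* as
$$\rho=\min_i\int\min_ap_{ia}(u)\,du.$$

**Corollary 1.** *Let $F$ be a neutral rule on partial profiles, and let the utilities have overlap $\rho$.*

1. *With probability at least $1-2m^2e^{-k^2/(32n)}$, every alternative can be made a winner under any limits that are at most $\rho^2n-2k$.*
2. *Fix $\delta\in(0,1)$ and $C\ge1$, and let $n\ge K\ln m$ for a suitable $K$. Suppose that the elicitor knows the utilities and can toss coins with biases $\min_bp_{ib}(u_{ia})/p_{ia}(u_{ia})$. For limits at most $(\rho^2-\delta)n$, she can find these attacks in polynomial time, given an oracle for $F$, with probability at least $1-m^{-C}$.*

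*Proof.* Keep each entry $u_{ia}$ independently with probability $\min_bp_{ib}(u_{ia})/p_{ia}(u_{ia})$, and mask it otherwise. Each entry survives with probability at least $\rho$. By Hoeffding's inequality, every pair is still compared by at least $\rho^2n-k$ voters, except with probability $m^2e^{-2k^2/n}$.

The entries of each row, stars included, are now independent and identically distributed. Sort each row, placing the stars last in random order. The resulting rankings form an impartial culture profile $x$ that is independent of the sorted rows.

Condition on the sorted rows. Every masking of $x$ determines a masking of the true utilities, obtained by replacing each surviving rank with the corresponding sorted value or star. Applying $F$ to the result defines a neutral function of the masked matrix.

Apply Theorem 1 to this function. It removes at most $k$ further comparisons of each pair, which proves the first statement. For the second, take $k=\delta n/2$ and apply Theorem 2 with parameters $\delta/2$ and $C+1$. ∎

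In the Plackett–Luce model, a voter orders the alternatives by independent exponential times whose rates are her weights. If these weights lie in $[w,\lambda w]$, all the densities dominate $we^{-\lambda wt}$, and so $\rho\ge1/\lambda$.

For example, suppose that each voter's weights differ by a factor of at most two, and that every pair must be compared by a fifth of the voters. Once $n\ge K\ln m$, even the weakest alternative can be elected with high probability, under any neutral rule.

## 6 Conclusion and Future Work

On random elections, manipulative elicitation affects every deterministic neutral rule. Pair limits can prevent it under impartial culture only if some pair must be compared by all but $O(\sqrt{n\log m})$ voters. With limits at most $(1-\delta)n$ and enough voters, logarithmically many in $m$, no efficiently computable neutral rule provides a superpolynomial barrier. This is consistent with Dey's hardness theorems, which concern the worst case.

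The exponent in our running time depends on $\delta$ and $C$ and is very large. The main open question is whether a polynomial time attack on every neutral rule exists when only $O(\sqrt{n\log m})$ omissions per pair are allowed and $n$ is much larger than $\log m$. An algorithmic version of Theorem 4 is also open.

Finally, our results do not rule out defences that use randomness beyond the elicitor's control, such as drawing the winner by lottery or assigning questions to voters at random.
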